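# The Batch Size Needed to Audit a Language Model That Keeps Changing

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential audits for behavioral shift are consistent when the audited model stays fixed, but deployed models are updated. We ask how many generations an auditor needs *from each checkpoint* to catch a model that is always out of tolerance. For scores with $k$ levels, tolerance $\epsilon$, and violations of size $\delta$, the answer has order
$$\sqrt k\;\frac{\epsilon}{\delta}\Big(1+\frac{\sqrt\epsilon}{\delta-\epsilon}\Big)$$
once $k$ is large. In the remaining regime we determine it up to logarithmic factors. Below this batch size, unlimited auditing is useless: a stream of violating checkpoints can produce exactly the same law of observations as a stream of compliant ones. Above it, for fixed $\epsilon,\delta$ and batch sizes $b$ up to order $k/\log k$, detection takes $\exp(\Theta(k/b))$ rounds. For real-valued scores and the neural net distance of width $k$, the critical batch size is again $\Theta(\sqrt k)$.

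## 1 Introduction

Language models are often modified after they have been evaluated. Richter et al. (2025) propose to monitor such modifications with a sequential test. Their auditor scores batches of generations from a baseline and from a deployed model, and bets against the hypothesis that the two score distributions are within a tolerance $\epsilon$. The consistency guarantee assumes that all batches come from the same deployed model. This leaves a question: what if the model changes between batches?

The question arises in both of their settings. (1) *Internal audit*: a team fine-tunes continuously and can afford $b$ generations per checkpoint. (2) *External audit*: a regulator draws $b$ generations per inspection, and the vendor may replace the model before the next one. Pooling the batches does not work, because checkpoints that deviate in different directions can average to the baseline. We call the least $b$ that permits a consistent audit the *critical batch size*.

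In this paper we determine that quantity. It equals one for a fixed model. It is at most two for a changing model with finitely many score levels and no tolerance. When the model changes and the audit also has a tolerance, it grows like $\sqrt k$. This holds even if the auditor only needs to distinguish distance $0.01$ from distance $0.99$.

The main difficulty is the lower bound. An auditor with unlimited rounds can exploit any discrepancy, so the usual error terms of a moment-matching argument must vanish exactly. We remove them by building priors under which no symmetric low-degree polynomial can concentrate on a rare event.

## 2 Related Work

**Monitoring deployed models.** The test of Richter et al. (2025) extends the betting tests of Shekhar and Ramdas (2023) and Pandeva et al. (2024). Chauvin et al. (2026) detect changes in live model endpoints, and Facchini (2026) documents how model replacement makes audit evidence expire.

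**Testing with several sources.** Garg et al. (2023) show that two samples per source suffice to test efficiently whether the *average* source equals a reference. Aliakbarpour and Silwal (2019) test whether all sources equal a reference or all are far from it, under a structural condition. We allow each source a tolerance in total variation or neural net distance.

**Tolerant testing and polynomial degree.** For one source and constant success probability, tolerant testing takes order $k/\log k$ samples (Valiant and Valiant, 2011; Jiao et al., 2018). Canonne et al. (2022) determine the dependence on the tolerance up to a logarithm. These lower bounds leave a small positive advantage, which repeated auditing amplifies.

Excluding every advantage is a question about threshold degree. Bouland et al. (2017) prove a threshold-degree bound with exponent $1/4$ for a problem in NISZK, a class for which distance from uniform is complete, and apply it to property testing. Bun et al. (2018) prove a $\tilde\Omega(\sqrt k)$ bound for distance from uniform, but for bounded-error approximation at one constant accuracy. Both papers study queries to finite lists, and both remove exponentially small errors from a dual witness. In the sampling model, we obtain the exponent $1/2$ for arbitrarily small advantage, without logarithmic loss and with the dependence on $\epsilon$ and $\delta$.

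## 3 Preliminaries

**Changing checkpoints.** Let $P$ be the unknown score distribution of the baseline. Before round $t$, the vendor chooses a checkpoint with score distribution $Q_t$. The choice may be random and may depend on the past. Using fresh prompts, the auditor obtains $b$ i.i.d. scores from $Q_t$ and $b$ i.i.d. scores from $P$. The hypotheses are
$$\mathbf H_0:\ \mathcal D(P,Q_t)\le\epsilon\ \text{ for all }t
\qquad\text{vs.}\qquad
\mathbf H_1:\ \mathcal D(P,Q_t)\ge\delta\ \text{ for all large }t .$$
Write $\Delta=\delta-\epsilon$. Our lower bounds use models whose scores do not depend on the prompt, and hold even when $P$ is known.

**Definition 1 (Critical batch size).** The number $b^*$ is the least $b\ge1$ for which the following holds. For every $\alpha\in(0,1)$, some sequential test rejects with probability at most $\alpha$ under $\mathbf H_0$ and with probability one under $\mathbf H_1$, for all baselines and vendors.

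**Distances.** For scores with $k$ levels, $\mathcal D$ is total variation. For scores in $[0,1]$, fix $q_0\in(0,1/2)$. Let $\Phi_k$ consist of the functions $cq_0\tanh g$, where $|c|\le1$ and $g$ is a ReLU network with one hidden layer of $k$ units. This class satisfies Assumption 1 of Richter et al. (2025). We normalize their neural net distance to $[0,1]$:
$$\mathcal D_k(P,Q)=\frac1{2q_0}\sup_{\phi\in\Phi_k}\big(\mathbb E_P\phi-\mathbb E_Q\phi\big).$$
On distributions supported on $k$ common points, $\mathcal D_k$ equals total variation, since $g$ can interpolate arbitrary values there.

The letters $c,C$ denote positive constants that may change between occurrences. They are absolute, except in Theorems 2 and 3 and their proofs, where they may depend on $\epsilon,\delta$.

## 4 Detecting Behavior Changes Across Checkpoints

### 4.1 The Critical Batch Size

The batched test of Richter et al. (2025) is not consistent against $\mathbf H_1$ at any batch size. Suppose the $Q_t$ are i.i.d., far from $P$, and have mean $P$. The betting score is $S_t=\prod_{i\le b}e^{-\epsilon}(1+\phi_{t-1}(X_i)-\phi_{t-1}(Y_i))$. By the AM–GM inequality, $S_t^{1/b}$ has conditional mean at most one. Ville's inequality bounds the probability of ever rejecting by $\alpha^{1/b}$.

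A successful audit must therefore use other functions of a batch. For $k$-level scores, say that a polynomial $\Psi(Q)$ *separates at $P$* if it is negative whenever $\mathcal D(P,Q)\le\epsilon$ and positive whenever $\mathcal D(P,Q)\ge\delta$.

**Proposition 1 (Detection or exact evasion).** *For $k$-level scores, exactly one of the following holds.*

1. *At every $P$, some polynomial of degree at most $b$ separates, and $b^*\le b$.*
2. *For some $P$, there are priors $\Pi_0$ on $\{\mathcal D(P,Q)\le\epsilon\}$ and $\Pi_1$ on $\{\mathcal D(P,Q)\ge\delta\}$ with*
$$\int Q^{\otimes b}\,d\Pi_0=\int Q^{\otimes b}\,d\Pi_1.$$
*Against checkpoints drawn independently from $\Pi_1$, every level-$\alpha$ test rejects with probability at most $\alpha$.*

When $\epsilon=0$, the quadratic $\|Q-P\|_2^2-\delta^2/k$ separates, so $b^*\le2$. For positive tolerance, put
$$N=\frac{k\epsilon^2}{\delta^2},\qquad \beta=\sqrt N\Big(1+\frac{\sqrt\epsilon}{\Delta}\Big).$$

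**Theorem 1 (Finitely many score levels).** *For $k\ge2$ and $0<\epsilon<\delta\le0.99$,*
$$c\min\Big\{\beta,\ \frac N{\log(2+N)}\Big\}\ \le\ b^*\ \le\ C\Big(1+\min\Big\{\beta,\ N\log^2\frac k\Delta\Big\}\Big).$$
*In particular, $b^*\asymp1+\beta$ whenever $\beta\log(2+N)\le N$.*

Thus $b^*\asymp\sqrt k$ for fixed $\epsilon,\delta$. For fixed $\epsilon$ and $\Delta\ge(\log k)/\sqrt k$, it has order $\sqrt k/\Delta$. For $\delta=2\epsilon$ and $\epsilon\ge(\log^2k)/k$, it has order $\sqrt{k/\epsilon}$.

The square-root law also holds without discretizing the scores.

**Theorem 2 (Neural net distance).** *Fix $0<\epsilon<\delta\le0.99$. For arbitrary score distributions on $[0,1]$ and the distance $\mathcal D_k$, we have $b^*=\Theta(\sqrt k)$ as $k\to\infty$.*

### 4.2 Algorithm

The test uses a slack $\gamma>0$. For each empirical baseline $P'$, it also uses a possibly randomized batch statistic $\psi_{P'}\in[-1,1]$ and a margin $\xi_{P'}\in(0,1]$ such that
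$$
\begin{aligned}
\mathbb E_Q\psi_{P'}&\le0&&\text{if }\mathcal D(P',Q)\le\epsilon+\gamma,\\
\mathbb E_Q\psi_{P'}&\ge\xi_{P'}&&\text{if }\mathcal D(P',Q)\ge\delta-\gamma.
\end{aligned}\tag{1}
$$
A polynomial of degree at most $b$ in finitely many cell probabilities has a bounded unbiased estimator from $b$ scores: use a different score for each factor of each monomial. Our statistics are rescaled estimators of such polynomials.

**Algorithm 1.** Run the following for $j=1,2,\dots$ in parallel.

1. Wait until a fixed round $t_j\ge j$, large enough that the empirical baseline $\hat P_j$ is within $\gamma$ of $P$ with probability at least $1-\alpha2^{-j-1}$, for every $P$.
2. Start with wealth one. In each later round, multiply it by $1+\xi_{\hat P_j}\psi_{\hat P_j}/2$.
3. Reject if the wealth reaches $2^{j+1}/\alpha$.

The rounds $t_j$ exist for both distances by uniform convergence over unions of boundedly many intervals.

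### 4.3 Detection Time

Let $t^*(b)$ be the least number of rounds within which some level-$0.05$ test rejects with probability at least $1/2$ whenever all checkpoints are at distance at least $\delta$.

**Theorem 3 (Rounds against batch size).** *Fix $0<\epsilon<\delta\le0.99$. For $k$-level scores and $C\sqrt k\le b\le ck/\log k$,*
$$\log t^*(b)\asymp k/b .$$

An auditor limited to polynomially many rounds therefore needs order $k/\log k$ generations per checkpoint. That is already enough to audit a single checkpoint on its own.

## 5 Discussion

For a changing model, batch size and audit length cannot be exchanged at a fixed total budget. Halving the batch doubles the exponent $k/b$ in Theorem 3, and below $b^*$ no audit length suffices. A wider discriminator class also requires larger batches. By Theorem 2, no finite batch size serves all widths.

Our results are theoretical and concern the worst case. They allow arbitrary changes between rounds, and slow drift should make the problem easier. Theorem 1 leaves a logarithmic gap when $\beta$ exceeds $N/\log(2+N)$. Theorem 2 treats one behavior, one hidden layer, and fixed $\epsilon,\delta$. We do not know the critical batch size for deep networks or vector-valued scores.

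## A Deferred Derivations and Proofs

### A.1 The Test and Proposition 1

**Lemma 1.** *Under (1), Algorithm 1 has level $\alpha$ and power one.*

*Proof.* Call $j$ accurate if $\mathcal D(\hat P_j,P)\le\gamma$. Under $\mathbf H_0$, the wealth of an accurate copy is a nonnegative supermartingale. By Ville's inequality, the rejection probability is at most $\sum_j2\cdot\alpha2^{-j-1}=\alpha$.

Almost surely some copy is accurate. Its log-wealth increments are bounded by $\xi$ in absolute value. Under $\mathbf H_1$, their conditional means are eventually at least $\xi^2/4$, since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. The martingale strong law sends its wealth to infinity. ∎

*Proof of Proposition 1.* Suppose a polynomial $\Psi_P$ of degree at most $b$ separates at each $P$. By compactness, it still separates, with a positive margin, after replacing $(\epsilon,\delta)$ by $(\epsilon+2\gamma_P,\delta-2\gamma_P)$ for some $\gamma_P>0$. Cover the simplex by finitely many balls with centers $P$ and radii $\gamma_P$. Let $\gamma$ be the least radius. Assign to $P'$ the polynomial of a ball containing it. This gives (1).

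Otherwise, apply the classical convex-hull criterion at a baseline where no such polynomial exists. The convex hulls of $\{Q^{\otimes b}:\mathcal D(P,Q)\le\epsilon\}$ and $\{Q^{\otimes b}:\mathcal D(P,Q)\ge\delta\}$ are compact. They intersect, since a strictly separating hyperplane would give a separating polynomial. A common point supplies $\Pi_0$ and $\Pi_1$. Independent draws from either prior give the same law for the entire transcript. ∎

### A.2 Upper Bound in Theorem 1

Put $R=\delta\Delta/\epsilon$. Since $1\le\sqrt{\delta/\Delta}\le1+\sqrt\epsilon/\Delta$,
$$\frac{\sqrt{k\epsilon}}{\min(R,\sqrt R)}=\sqrt N\max\Big(\frac{\sqrt\epsilon}\Delta,\sqrt{\frac\delta\Delta}\Big)\in[\beta/2,\beta].\tag{2}$$

For odd $\ell$, let $T_\ell$ be the Chebyshev polynomial, and define
$$F(u)=(T_\ell(u)/u)^2,\qquad \sigma(u)=\int_0^uF\Big/\int_0^1F.$$
The polynomial $\sigma$ is odd and increasing, has degree $2\ell-1$, and satisfies $\sigma(1)=1$. We claim that
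$$\sigma(u)\ge\frac u{u+13/\ell}\qquad(u\ge0).\tag{3}$$
The identity $|T_\ell(\sin x)|=|\sin\ell x|$ gives $F\le\min(\ell^2,u^{-2})$ on $[0,1]$ and $F\ge4\ell^2/\pi^2$ on $[0,1/\ell]$. Hence $4\ell/\pi^2\le\int_0^1F\le2\ell$. On $[0,1/\ell]$ we get $\sigma\ge\ell u/5$. On $[1/\ell,1]$ we get $\sigma\ge1/5$ and $1-\sigma\le2.5/(\ell u)$. For $u\ge1$ we have $\sigma\ge1$. These bounds prove (3).

We use the factorization $q-p=(\sqrt q-\sqrt p)(\sqrt q+\sqrt p)$, as do Jiao et al. (2018). For $h>0$, set
$$f_{p,h}(q)=(q-p)\,\sigma\Big(\frac{\sqrt q-\sqrt p}h\Big)\sigma\Big(\frac{\sqrt q+\sqrt p}h\Big).$$
This is even in $\sqrt q$, so it is a polynomial of degree $2\ell$ in $q$. With $\tau=13h/\ell$, (3) gives
$$f_{p,h}(q)\ge\frac{(q-p)^2}{|q-p|+r},\qquad r=2\tau(\sqrt p+\sqrt q)+\tau^2,\qquad q\ge0.\tag{4}$$

Take $h=3\sqrt\epsilon$. If $p_i\le\epsilon$, let $f_i=f_{p_i,h}$. Otherwise let
$$f_i(q)=(q-p_i)\,\sigma((q-p_i)/\epsilon).\tag{5}$$
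The polynomial (5) satisfies the inequality in (4) with $r=13\epsilon/\ell$, which is at most $\tau\sqrt{p_i}$ when $p_i>\epsilon$. Therefore $\sum_ir_i\le4\tau\sqrt k+k\tau^2$. By (2), this is at most $R$ for some odd $\ell\le C(1+\beta)$.

If $\mathcal D(P,Q)\le\epsilon$, each $|q_i-p_i|$ is at most $\epsilon$. All arguments of $\sigma$ then lie in $[-1,1]$, so $\sum_if_i(q_i)\le2\epsilon$. If $\mathcal D(P,Q)\ge\delta$, Cauchy–Schwarz gives
$$\sum_if_i(q_i)\ge\frac{\|Q-P\|_1^2}{\|Q-P\|_1+R}\ge\frac{4\delta^2}{2\delta+R}=2\epsilon\,\frac{2\delta}{\epsilon+\delta}>2\epsilon .$$
Subtracting an intermediate constant yields a separating polynomial. Thus $b^*\le C(1+\beta)$.

It remains to prove $b^*\le C(1+N\log^2(k/\Delta))$. If $\delta\ge2\epsilon$, use (5) for every $i$. Then $\sum_ir_i=13k\epsilon/\ell\le R$ once $\ell\ge26N$.

If $\delta<2\epsilon$, then $k\le4N$. For $\ell\ge5$, Newman (1964) gives a rational function $g$ of degree at most $\ell$ within $3e^{-\sqrt\ell}$ of $|x|$ on $[-1,1]$. For some $\ell\le C\log^2(k/\Delta)$, the function $\sum_ig(q_i-p_i)-\epsilon-\delta$ has the required signs. The denominators can be taken positive. Clearing them, as in Beigel et al. (1995), gives degree at most $k\ell$. ∎

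### A.3 Lower Bound in Theorem 1

We construct a weight on the real line, use it to match moments, and then show that the exceptional events cannot change the sign of a polynomial's mean.

#### A.3.1 The Weight

Fix an integer $B\ge5$. Put $L=\log(eB)$ and
$$s_j=\min\{j^2,\ jL,\ j^{2/3}B^{1/3}\},\qquad w(x)=\prod_{j=1}^B(1+x^2/s_j^2)^{-1}.$$
Then $s_1=1$ and $\sum_{j\le B}1/s_j\le6$. The sequence $s_j/j^2$ is nonincreasing, and $s_j/j^{2/3}$ is nondecreasing. Since $e^{-6x^2}\le w(x)\le(1+x^2)^{-1}$, we have $\int w\asymp1$. Let $X$ have density proportional to $w$.

**Lemma 2.**

*(i) $\mathbb EX^{2m}\le(Cs_m)^{2m}$ for $1\le m\le B-1$.*

*(ii) If $F$ is a polynomial of degree at most $2B-2$, then $|F(y)|\le C\,\mathbb E|F(X)|$ for complex $|y|\le1/2$.*

*(iii) If $F$ is a real polynomial of degree at most $2d$, where $1\le d\le(B-1)/4$, then $\mathbb EF(X)^4\le C^d(\mathbb EF(X)^2)^2$.*

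*Proof.* (i) We have $x^{2m}w(x)\le(1+x^2)^{-1}\prod_{j=2}^{m+1}s_j^2$ and $s_{m+1}\le4s_m$.

(ii) We use a product of sinc functions, following Ingham (1934). Write $\operatorname{sinc}u=(\sin u)/u$ and let $\kappa(x)=\prod_{j\le B}\operatorname{sinc}^2(2x/s_j)$.

For real $u$, we have $\operatorname{sinc}^2(2u)\le(1+u^2)^{-1}$. Indeed, the left side is at most $\cos^2u$ when $|u|\le1$, and at most $1/(4u^2)$ otherwise. Hence $0\le\kappa\le w$ on $\mathbb R$.

The function $F\kappa$ is bounded and integrable on $\mathbb R$, and is entire of exponential type at most $24$. By Paley–Wiener and Fourier inversion,
$$|F(y)\kappa(y)|\le Ce^{24|y|}\int|F|w.$$
Finally, $|\operatorname{sinc}u-1|\le|u|^2/5$ for complex $|u|\le1$. So $|\kappa(y)|\ge\prod_j(1-1/(5s_j^2))^2\ge c$ for $|y|\le1/2$.

(iii) Let $H=\max_{[-s_d,s_d]}|F|$. Chebyshev's growth bound gives $|F(x)|\le H\max\{1,(2|x|/s_d)^{2d}\}$. Part (i) and $s_{4d}\le16s_d$ imply $\mathbb EF(X)^4\le C^dH^4$.

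The monotonicity properties of $s_j$ give
$$\frac1{w(s_d)}\le\prod_{j\le d}2(d/j)^4\cdot\exp\Big(\sum_{j>d}(d/j)^{4/3}\Big)\le(2e^7)^d .$$
Expansion in Legendre polynomials and Cauchy–Schwarz now yield
$$H^2\le\frac{(2d+1)^2}{2s_d}\int_{-s_d}^{s_d}F^2\le C^d\,\mathbb EF(X)^2 .\qquad∎$$

#### A.3.2 Matching Moments

**Lemma 3.** *There is an absolute constant $A$ with the following property. Let $0<\theta\le1$, $0<\rho\le1/400$, and $B\log(eB)\le\rho n$. Define $\eta>0$ by*
$$\eta+\eta^2=\Lambda:=A\theta/\sqrt\rho.$$
*There are probability measures $\mu_0,\mu_1$ on $[0,\infty)$, with infinite support, such that:*

*(a) Their moments of each order $1\le m\le B-1$ agree and are at most $(C(1+\eta^2)mB)^m$.*

*(b) Under either measure, $\mathbb Ef^4\le C^d\rho^{-1}(\mathbb Ef^2)^2$ for every real polynomial $f$ of degree $1\le d\le(B-1)/4$.*

*(c) Draw $z_1,\dots,z_n$ independently from either measure, and let $\bar z$ be their average. With probability at least $1-Ce^{-cB}$,*
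$$|\bar z-1|\le C(\theta\sqrt\rho+\eta^2B^2/n).$$
*On the same event, $\frac1n\sum_i(1-z_i)_+\le C\theta\sqrt\rho$ under $\mu_0$, and at least $0.99n$ of the $z_i$ equal $1-\theta$ under $\mu_1$.*

*Proof.* Let $\omega$ be the law of $(1+\eta X)^2$. Consider a complex $z$ with $|z-1|\le\Lambda/8$, and let $\zeta$ be a square root of $z$ with nonnegative real part. Then $|\zeta+1|\ge\max(1,|\zeta-1|)$, so
$$\max(|\zeta-1|,|\zeta-1|^2)\le|z-1|\le\max(\eta/2,\eta^2/4).$$
Thus $z=(1+\eta y)^2$ for some $|y|\le1/2$. Applying Lemma 2(ii) to $F(x)=f((1+\eta x)^2)$ gives
$$|f(z)|\le C\|f\|_{L^1(\omega)}\qquad(|z-1|\le\Lambda/8,\ \deg f\le B-1).\tag{6}$$
By Cauchy's estimate, $|f''(z)|\le C\Lambda^{-2}\|f\|_{L^1(\omega)}$ for $|z-1|\le\Lambda/16$.

Let $\nu_0$ be the point mass at $1$. Let $\nu_1$ put mass $399/400$ at $1-\theta$ and mass $1/400$ at $1+399\theta$. Both have mean one. For large $A$, their supports lie in the smaller disc, and Taylor's theorem gives
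$$|\mathbb E_{\nu_1}f-\mathbb E_{\nu_0}f|\le C\theta^2\Lambda^{-2}\|f\|_{L^1(\omega)}\le\tfrac\rho2\|f\|_{L^1(\omega)}.$$
By Hahn–Banach, there is a function $h$ with $|h|\le\rho/2$ such that $\mathbb E_{\nu_1}f-\mathbb E_{\nu_0}f=\int fh\,d\omega$ for all these $f$. In particular, $\int h\,d\omega=0$. Define the probability measures
$$\mu_0=(1-\rho)\nu_0+(\rho+(1-\rho)h)\,\omega,\qquad \mu_1=(1-\rho)\nu_1+\rho\,\omega .$$
Each consists of an atomic part and a part whose density with respect to $\omega$ lies in $[\rho/2,2\rho]$.

(a) The moments agree by construction. The bound follows from Lemma 2(i) and $s_m^2\le mB$.

(b) Normalize $\mathbb Ef^2=1$. Then $\mathbb E_\omega f^2\le2/\rho$. By (6), $f^2\le C/\rho$ on the atoms, so they contribute at most $C/\rho$ to $\mathbb Ef^4$. By Lemma 2(iii), the other part contributes at most $2\rho\,C^d(2/\rho)^2$.

(c) We can generate each coordinate as
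$$z_i-1=e_i+2\eta x_i+\eta^2x_i^2,$$
where $x_i=0$ on the atomic part and $e_i=0$ on the other part. The $e_i$ are centered and bounded by $399\theta$, and they vanish under $\mu_0$. Also $\mathbb E|x_i|^j\le2\rho\,\mathbb E|X|^j$ for $j\ge1$.

Take $(Y_i,U)=(|x_i|,L)$ or $(x_i^2,B)$, and put $r=B-1$. In both cases Lemma 2(i) gives
$$\mathbb EY_i^j\le2\rho\,\big(C_0\,j\min(j^3,U)\big)^j\qquad(1\le j\le r).$$
For $0<\lambda\le1/(2eC_0U)$, it follows that
$$\sum_{j=1}^r\frac{\lambda^j\mathbb EY_i^j}{j!}\le2\rho\,eC_0\lambda\sum_{j\ge1}j^32^{1-j}=:C_1\rho\lambda .$$
Choose $1/\lambda=2eC_0U+C_1\rho n/r$. The multinomial expansion has nonnegative terms, so
$$\mathbb E\Big(\sum_iY_i\Big)^r\le r!\,\lambda^{-r}(1+C_1\rho\lambda)^n\le(er/\lambda)^r .$$
Markov's inequality gives $\sum_iY_i\le C(\rho n+BU)$ with probability at least $1-e^{-r}$. Combine this with $BL\le\rho n$ and Hoeffding's inequality for the $e_i$. Outside an event of probability $Ce^{-cB}$,
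$$\sum_i|x_i|\le C\rho n,\qquad\sum_ix_i^2\le C(\rho n+B^2),\qquad\Big|\sum_ie_i\Big|\le C\theta\sqrt\rho\,n .$$
Since $\rho(\eta+\eta^2)=A\theta\sqrt\rho$, the bound on $\bar z$ follows.

Under $\mu_0$, use $(1-z_i)_+\le2\eta|x_i|$. Under $\mu_1$, each coordinate equals $1-\theta$ with probability at least $0.995$, and Hoeffding's inequality finishes the proof. ∎

#### A.3.3 Removing the Exceptional Events

Ordinary hypercontractivity would lose a power of $1/\rho$ for each degree. Symmetry avoids this loss. The following argument adapts the global hypercontractivity of Keevash et al. (2024) to the grading by total polynomial degree.

**Lemma 4.** *Let $\mu$ be either measure from Lemma 3, and let $b\le(B-1)/4$. Every symmetric polynomial $G$ of degree at most $b$ satisfies*
$$\mathbb EG^2\le C^b(\mathbb E|G|)^2\qquad\text{under }\mu^{\otimes n}.$$

*Proof.* Let $\pi_0=1,\pi_1,\dots,\pi_b$ be the orthonormal polynomials of $\mu$. By Lemma 3(b), $\|\pi_d\|_4\le K^d\rho^{-1/4}$ for an absolute $K\ge1$. Define $\mathcal T\pi_d=(3K)^{-d}\pi_d$.

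First consider $f=\sum_da_d\pi_d$ with coefficients in a Euclidean space. Write $\mathcal Tf=a_0+g$ and $s^2=\sum_{d\ge1}|a_d|^2$. Then
$$\mathbb Eg=0,\qquad\mathbb E|g|^2\le s^2/9,\qquad\|g\|_4\le\rho^{-1/4}\sum_{d\ge1}3^{-d}|a_d|\le\rho^{-1/4}s/\sqrt8 .$$
Expanding the fourth power gives
$$\mathbb E|\mathcal Tf|^4\le|a_0|^4+8|a_0|^2\mathbb E|g|^2+3\mathbb E|g|^4\le(|a_0|^2+s^2)^2+s^4/\rho.\tag{7}$$

Now let $f=\sum_{\mathbf d}a_{\mathbf d}\prod_i\pi_{d_i}(z_i)$. For $S\subseteq[n]$, let $v_S$ be the sum of $|a_{\mathbf d}|^2$ over those $\mathbf d$ with $d_i\ge1$ for all $i\in S$. Then
$$\mathbb E|\mathcal T^{\otimes n}f|^4\le\sum_{S\subseteq[n]}\rho^{-|S|}v_S^2 .\tag{8}$$
To prove this, write $f=\sum_df_d\,\pi_d(z_n)$ and apply (7) in $z_n$. Then apply induction to the vector-valued functions $(f_d)_{d\ge0}$ and $(f_d)_{d\ge1}$. They give the terms with $n\notin S$ and $n\in S$, respectively.

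Choose $f$ with $\mathcal T^{\otimes n}f=G$. It is symmetric, has degree at most $b$, and satisfies $\|f\|_2\le(3K)^b\|G\|_2$. The degree bound gives $\sum_{|S|=j}v_S\le\binom bj\|f\|_2^2$. By symmetry and $b\le\rho n$, each summand satisfies
$$v_S\le\frac{\binom bj}{\binom nj}\|f\|_2^2\le\rho^j\|f\|_2^2 .$$
So (8) gives $\mathbb EG^4\le2^b\|f\|_2^4\le C^b(\mathbb EG^2)^2$. Combine this with Hölder's inequality $(\mathbb EG^2)^3\le(\mathbb E|G|)^2\,\mathbb EG^4$. ∎

#### A.3.4 Completing the Proof

Since $b^*\ge1$, we may assume that $M:=\min\{\beta,N/\log(2+N)\}$ exceeds a large absolute constant. Then $k\ge N$ is also large. Set
$$n=k-2,\qquad\epsilon_0=\frac{\epsilon\Delta}{2\delta},\qquad\epsilon'=\epsilon-\epsilon_0,\qquad\theta=\frac{\delta-\epsilon'}{0.99(1-\epsilon')} .$$
We have $\epsilon_0\le\min(\epsilon,\Delta)/2$ and $\theta\le\min(1,C\Delta)$.

Let $\rho=c_1\epsilon^2/\delta^2$. Choose $c_1\le1/400$ so small that the term $C\theta\sqrt\rho$ in Lemma 3(c) is at most $\epsilon_0/2$. Then $\Lambda\le CR$, so $\eta\le C\min(R,\sqrt R)$.

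Let $B=\lfloor c_2M\rfloor$. For small $c_2$, we have $B\log(eB)\le\rho n$, and (2) makes the term $C\eta^2B^2/n$ at most $\epsilon/4$. Consequently the symmetric sets
$$
\begin{aligned}
E_0&=\Big\{z\ge0:\ \bar z\le1+\epsilon',\ \tfrac1n\textstyle\sum_i(1-z_i)_+\le\epsilon_0\Big\},\\
E_1&=\Big\{z\ge0:\ \bar z\le1+\epsilon',\ \tfrac1n\textstyle\sum_i(1-z_i)_+\ge0.99\,\theta\Big\}
\end{aligned}
$$
satisfy $\mu_j^{\otimes n}(E_j)\ge1-Ce^{-cB}$. Define
$$
\begin{aligned}
P&=\Big(\tfrac{1-\epsilon'}n,\dots,\tfrac{1-\epsilon'}n,\ \epsilon',\ 0\Big),\\
Q(z)&=\Big(\tfrac{1-\epsilon'}nz_1,\dots,\tfrac{1-\epsilon'}nz_n,\ 0,\ 1-(1-\epsilon')\bar z\Big).
\end{aligned}
$$
On $E_0\cup E_1$, the vector $Q(z)$ is a distribution, and
$$\mathcal D(P,Q(z))=\epsilon'+\frac{1-\epsilon'}n\sum_i(1-z_i)_+ .$$
This is at most $\epsilon$ on $E_0$ and at least $\delta$ on $E_1$.

Suppose a polynomial $\Psi$ of degree $b\le c_3B$ separates at $P$. Average $\Psi(Q(z))$ over permutations of $z$. The result $G$ is symmetric, has degree at most $b$, is negative on $E_0$, and is positive on $E_1$. For small $c_3$, Lemma 4 and Cauchy–Schwarz give, under $\mu_j^{\otimes n}$,
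$$\mathbb E_j\big[|G|\mathbf 1_{E_j^c}\big]\le\big(C^b\cdot Ce^{-cB}\big)^{1/2}\,\mathbb E_j|G|<\tfrac12\mathbb E_j|G| .$$
Hence $\mathbb E_0G<0<\mathbb E_1G$. But Lemma 3(a) makes these expectations equal. Proposition 1 therefore gives $b^*\ge cM$. ∎

### A.4 Proof of Theorem 2

The lower bound follows from Theorem 1 by restricting the scores to $k$ points.

For the upper bound, fix a baseline $P$ and an integer $J\ge2$. Let $m=\lfloor k/2\rfloor$, and assume $m\ge J^2$. We construct a polynomial in cell probabilities, of degree $O_J(\sqrt k)$, that is within $O(1/J)$ of $\mathcal D_k(P,Q)$ for every $Q$.

**Reduction to intervals.** Let $A_m=\sup_S(P(S)-Q(S))$, over unions $S$ of at most $m$ intervals. Superlevel sets of functions in $\Phi_k$ have at most $m+2$ components. Integrating over levels gives
$$\mathcal D_k\le A_{m+2}\le A_m+2/m.$$
Conversely, any such $S$ can be approximated in $(P+Q)$-measure by $m$ disjoint open intervals of $\mathbb R$ whose endpoints are distinct and are not atoms. Some continuous piecewise linear $g$ with $2m-1$ knots is positive on these intervals and negative outside their closures. On $[0,1]$ it needs at most $2m$ units. Scaling $g$ to infinity gives $\mathcal D_k\ge A_m$.

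**Reduction to a uniform baseline.** Map a score $Z$ to $P([0,Z))+UP(\{Z\})$, where $U$ is an independent uniform variable. This makes $P$ uniform. It cannot increase $A_m$, since the map is monotone for each $U$. It cannot decrease $A_m$, since every interval $I$ corresponds to an open quantile interval of length $P(I)$ that only points of $I$ can reach.

**Reduction to blocks.** Divide $[0,1]$ into $K=\lceil m/J\rceil\ge J$ equal blocks, and each block into $J^2$ equal cells. For a block $I$, let $y_I\in\mathbb R_+^{J^2}$ be $K$ times its vector of cell probabilities under $Q$. For $0\le l\le J^2$, put
$$h_l(y)=\max_S\sum_{i\in S}(J^{-2}-y_i)\in[0,1],$$
where $S$ ranges over unions of at most $l$ runs of consecutive cells. Let $V$ be the maximum of $K^{-1}\sum_Ih_{l_I}(y_I)$ subject to $\sum_Il_I\le m$. Then
$$A_m-3/J\le V\le A_m.$$
Indeed, shrinking intervals to whole cells loses at most $2/J$. Splitting them at block boundaries adds at most $m/J$ intervals, and keeping the best $m$ loses at most $1/J$.

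Now allow each $l_I$ to be random, with the budget imposed in expectation. A basic optimal solution of this linear program randomizes in at most one block, so its value is within $1/K$ of $V$. By duality, that value is
$$\min_{0\le\lambda\le1}\Big\{\frac{\lambda m}K+\frac1K\sum_Ig_\lambda(y_I)\Big\},\qquad g_\lambda=\max_l(h_l-\lambda l)\in[0,1].\tag{9}$$
Since $m/K\le J$, restricting $\lambda$ to multiples of $J^{-2}$ costs at most $1/J$.

**Polynomial approximation.** Write $|y|=\sum_iy_i$. Choose a continuous $\chi$ with values in $[0,1]$ that equals one on $[0,J]$ and zero on $[2J,\infty)$. Since $\sum_I|y_I|=K$, replacing $g_\lambda(y)$ by $g_\lambda(y)\chi(|y|)$ changes (9) by at most $1/J$.

This truncated function equals $\Gamma_\lambda(y/(1+|y|))$ for a continuous $\Gamma_\lambda$ on $[0,2]^{J^2}$, obtained by extending by zero. The function $\Gamma_\lambda$ does not depend on $k$. By Weierstrass's theorem, it is within $1/J$ of a polynomial of degree $O_J(1)$.

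Define a polynomial $u$ by
$$1-(1+t)u(t)=\frac{T_d(1-2t/K)}{T_d(1+2/K)}.$$
On $[0,K]$, the right side has absolute value at most $2e^{-cd/\sqrt K}$. By uniform continuity, some $d=O_J(\sqrt K)$ lets us replace $y/(1+|y|)$ by $y\,u(|y|)$ at cost $1/J$. Finally, the minimum in (9) has $J^2+1$ arguments in a range depending only on $J$. It too is within $1/J$ of a polynomial of degree $O_J(1)$.

The composition has degree $O_J(\sqrt k)$ and error $O(1/J)$. Choose $J$ so that the error is at most $\Delta/8$, and subtract $(\epsilon+\delta)/2$. Doing this for each empirical baseline gives (1) with $\gamma=\Delta/4$. Lemma 1 completes the proof. ∎

### A.5 Proof of Theorem 3

**Upper bound.** For an empirical baseline $(p_i)$, take $f_i=f_{p_i,2}$ from Section A.2. On $[0,1]$ we have $0\le f_i(q)\le|q-p_i|$. By (4), some odd $\ell\le C\sqrt k$ ensures
$$\sum_if_i(q_i)\ge\sum_i|q_i-p_i|-\Delta/2.$$
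With $\gamma=\Delta/4$, the polynomial $\sum_if_i-2(\epsilon+\gamma)$ is at most zero in the first case of (1) and at least $\Delta/2$ in the second.

We now bound its estimator. Give $\mathbb R^{b+1}$ the normalized counting inner product, and define a map into $L^2[0,1]$ by $(Ua)(q)=\mathbb E\,a_{\mathrm{Bin}(b,q)}$. Then $UU^*$ is the Bernstein–Durrmeyer operator. The shifted Legendre polynomial of degree $j\le b$ is an eigenfunction of this operator with eigenvalue
$$\prod_{i=1}^j\frac{b+1-i}{b+1+i}$$
(Derriennic, 1981). For $j\le b/2$, this eigenvalue is at least $e^{-Cj^2/b}$.

Since $2\ell\le b/2$, it follows that $f_i=Ua^{(i)}$ with $\max|a^{(i)}|\le\sqrt{b+1}\,e^{Ck/b}$. Evaluate $a^{(i)}$ at the count of level $i$ and sum over $i$. As $b\le k\le e^{k/b}$, rescaling gives (1) with $\xi\ge e^{-Ck/b}$.

The first copy of Algorithm 1 waits $O(k)$ rounds. If it is accurate, Azuma's inequality and the increment bounds in Lemma 1 show that it rejects within $C\xi^{-2}$ further rounds with probability at least $0.9$. Hence $t^*(b)\le e^{Ck/b}$.

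**Lower bound.** Apply Lemma 3 with $n=k$, $\theta=1$, a small constant $\rho$, and $B=\lfloor c_4k/b\rfloor\le c_4\sqrt k$. Here $\eta$ is a constant. For small $\rho$ and $c_4$, part (c) gives $|\bar z-1|\le\epsilon/2$ under both measures, and $\frac1k\sum_i(1-z_i)_+\le\epsilon/2$ under $\mu_0$.

Let $P$ be uniform and $Q=z/\sum_iz_i$. Conditioning on the events in (c) gives two priors. The first has $\mathcal D(P,Q)\le\epsilon$. The second has $\mathcal D(P,Q)\ge0.99$, since at least $0.99k$ coordinates vanish.

Given $z$, draw independent Poisson counts with means $\lambda_i=8bz_i/k$. Their total mean is at least $4b$. Except with probability $e^{-b}$, they supply $b$ i.i.d. samples from $Q$ by random selection. Removing the conditioning on $z$ costs $Ce^{-cB}$ in total variation and makes the coordinates independent.

The $m$th derivative of $\lambda\mapsto\mathrm{Poi}(\lambda)$ has $\ell_1$ norm at most $2^m$. Take $m=B-1$ and expand at zero. The Taylor polynomials have equal means under $\mu_0$ and $\mu_1$. By Lemma 3(a), the two laws of one count therefore differ in total variation by at most
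$$\frac{\mathbb E(2\lambda_i)^m}{m!}\le(CbB/k)^m\le e^{-m},$$
provided $c_4$ is small.

The two batch laws thus differ by at most $Cke^{-cB}$. Drawing checkpoints independently from the two priors gives
$$0.45\le t^*(b)\,Cke^{-cB}.$$
When $b\le ck/\log k$ with $c$ small, this yields $\log t^*(b)\ge c'k/b$. ∎
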